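\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Group zero-norm regularized robust regression: the proximal MM method attains the oracle threshold and the oracle error constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Bi bounded the statistical error of a proximal majorization-minimization (PMM) method for group zero-norm regularized robust regression. They assumed a restricted eigenvalue condition, and also that the iterates stay small outside the true support. For isotropic Gaussian designs, and for a class of correlated ones, we prove an error bound that needs neither assumption and covers every nonnegative convex Lipschitz loss. In the isotropic case its constants become exact when the group size is much larger than the logarithm of the number of groups. If a constant fraction of the observations is grossly corrupted, PMM with a Huber-type loss recovers the true solution up to the phase transition of least absolute deviation regression with known support. For very sparse signals this halves the sample size of the convex programs. Under dense, possibly heavy-tailed noise, a second bound shows that PMM with a suitable loss has at most $1+o(1)$ times the error of the M-estimator that knows the support, with no minimum signal condition. Both results reach sample sizes at which no matrix satisfies the restricted eigenvalue condition.
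\end{abstract}
\begin{IEEEkeywords}
group zero-norm, PMM, robust loss, oracle estimator, phase transition
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{onconvex} group penalties are usually justified by the bias they remove, and are analyzed under conditions that already make the group Lasso work. This paper shows that they also reduce the number of observations that robust regression needs. When the groups are large, not knowing which of them are active costs nothing to first order.

\subsection{Motivation}
Let the $p=md$ coordinates be divided into $m$ groups of size $d$, and let
\begin{equation}\label{model}
b=Ax^*+\varpi,\qquad A\in\R^{n\times p}.
\end{equation}
The nonzero groups of $x^*$ form a set $S$ of size $r$, where $1\le r<m$. Liang and Bi \cite{LB} estimate $x^*$ by applying a PMM method to a difference-of-convex (DC) surrogate of the group zero-norm regularized problem with a robust loss $\vartheta(Ax-b)$.

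Their main statistical results \cite[Theorems 2--5]{LB} bound the distance from the iterates and cluster points to $x^*$. These results assume that the point in question is already small outside a set of at most $1.5r$ groups containing $S$. They also assume a restricted eigenvalue (RE) condition, which fails for every matrix if $n<2rd$ and $2\le r\le m/2$ (Remark \ref{rem-re}). The bounds grow with $\vartheta(\varpi)$ or $\|\varpi\|_\infty$, so they do not give exact recovery under outliers.

\noindent{\bf Advances over \cite{LB}, for Gaussian designs:}
\begin{enumerate}
\item \emph{No hypothesis on the iterates.} For any nonnegative convex Lipschitz loss and any $d$, the first $K$ iterates contain no false group, and their error decays geometrically to an explicit level. The horizon $K$ enters only through $\log K$. If the active groups exceed the error level, the whole sequence converges to the oracle estimator (Theorem \ref{thm1}).
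\item \emph{The oracle threshold.} Let $d\gg\log m$, and let a fraction $\eta$ of the observations be corrupted. With a Huber-type loss, PMM recovers $x^*$ if $\lim rd/n<1-\psi(\eta)$, where $\psi$ is the Donoho--Tanner function. Beyond this threshold, least absolute deviation (LAD) regression fails even when $S$ is given (Corollary \ref{cor1} and Remark \ref{rem-dt}).
\item \emph{The oracle error constant.} Under dense noise and $d\gg\log m$, the output of PMM is asymptotically at least as accurate as the oracle M-estimator. This holds for the square-root loss and for a family of robust losses, with no lower bound on the active groups (Theorem \ref{thm2} and Corollary \ref{cor2}).
\end{enumerate}
The price is a narrower setting than that of \cite{LB}. The design is Gaussian and independent of $(x^*,\varpi)$, there is no constraint set, and the ridge and proximal parameters are small.

\subsection{Prior Arts and Contributions}
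The method of \cite{LB} descends from \cite{TWST,ZPB}. Oracle properties of reweighted convex relaxations are known for least squares \cite{Zhang10,FXZ}, for groups \cite{BP}, and for Huber and smoothed quantile losses \cite{PSZ,TWZ}. These analyses use RE-type conditions, as do recent oracle inequalities for nonconvex group penalties \cite{XY}. They determine the sample size only up to a constant factor.

Exact constants are known for convex programs. When $d$ is large and $r\ll m$, noiseless $\ell_{2,1}$ minimization needs about $2rd$ observations \cite{Stojnic,DJM}. With outliers, the phase transition of \cite{FM,ZLL} becomes $2rd/n=1-\psi(\eta)$. The closest work that removes the factor two is that of Donoho, Johnstone and Montanari \cite{DJM}, and of Dey and Donoho \cite{DD} for multiple measurement vectors. They show that message passing with James--Stein shrinkage approaches $n=rd$ in the noiseless problem, with $r/m$ fixed and $d\to\infty$ after $m\to\infty$. The exact error of robust M-estimators on a known set of variables is described in \cite{EK,DM,TAH}. We know of no earlier result that attains the robust oracle threshold, or the robust oracle error constant, with unknown group support.

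Three of our tools are borrowed. Comparing an algorithm with its run on the true support goes back to Tropp and Gilbert \cite{TG} and to Wainwright's primal-dual witness \cite{Wain}. Contraction through the set of coordinates that are still penalized is an idea of \cite{Zhang10}. The Gaussian comparison is due to Gordon \cite{Gordon}, in the form of \cite{TOH}.

The new step is the way the active groups are counted. In the group Lasso each active group costs about $d$ observations for its variance and another $d$ for its shrinkage. In PMM with a small threshold, a group is either unpenalized or nearly zero, so it pays only one of the two costs. Inequality \eqref{once} makes this precise.

\subsection{Organization and Notation}
Section \ref{sec2} collects the Gaussian inequalities and the surrogate penalties. Section \ref{sec3} describes the method and its behavior on the inactive groups. Section \ref{sec4} proves the error bounds, and Section \ref{sec5} concludes.

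We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_Q^2=\langle x,Qx\rangle$. For $x\in\R^p$, $x_i$ is the $i$th group and $A_i$ is the corresponding block of $A$. For a set $U$ of groups, $x_U$ and $A_U$ are defined likewise, and $\R^S$ is the space of vectors that vanish outside $S$. If $i\in S$, then $h_i^\perp$ is the component of $h_i$ orthogonal to $x_i^*$. If $i\notin S$, then $h_i^\perp=h_i$. The vector $g\in\R^n$ and the scalar $G$ are standard Gaussian. The Moreau envelope of $\chi$ is $e_c\chi(z)=\min_u\{\chi(u)+(z-u)^2/(2c)\}$, and $e_0\chi=\chi$.

\section{Preliminaries}\label{sec2}
\subsection{Gaussian comparison inequalities}
We use the following standard facts without comment; see \cite{Ver}. A $C$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Cu$ or more with probability at most $e^{-u^2/2}$. Also $\Prob(|G|>u)\le e^{-u^2/2}$. If $g'\in\R^l$ and $Z\in\R^{n\times l}$ are standard Gaussian, then $\sqrt l-1\le\E\|g'\|\le\sqrt l$ and $\E\|Z\|\le\sqrt n+\sqrt l$.

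Let $Z,g,g'$ be independent, let $\mathcal U\subset\R^l$ and $\mathcal Y\subset\R^n$ be compact, and let $\xi$ be continuous on $\mathcal U\times\mathcal Y$. Put
\[
P=\min_{u\in\mathcal U}\max_{y\in\mathcal Y}\{\langle y,Zu\rangle+\xi(u,y)\},\qquad
P'=\min_{u\in\mathcal U}\max_{y\in\mathcal Y}\{\|u\|\langle g,y\rangle+\|y\|\langle g',u\rangle+\xi(u,y)\}.
\]
The Gaussian min-max theorem \cite[Theorem 3]{TOH} states that $\Prob(P<c)\le2\Prob(P'\le c)$ for all $c$. If both sets are convex and $\xi$ is convex-concave, it also gives $\Prob(P>c)\le2\Prob(P'\ge c)$.

For a convex $L$-Lipschitz function $\vartheta$, set $\vartheta^{[R]}(z)=\min_{\|e\|\le R}\vartheta(z-e)$. This is nonincreasing in $R$ and $L$-Lipschitz in each of $z$ and $R$.

\begin{lemma}\label{lem-gordon}
Let $\vartheta:\R^n\to\R$ be convex and $L$-Lipschitz, and let $N$ be a seminorm on $\R^l$. For $z\in\R^n$, $\beta\ge0$ and $c\in\R$,
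\begin{align}
\Prob\Big(\min_{\|u\|=\beta}\{\vartheta(Zu+z)+LN(u)\}<c\Big)&\le2\Prob\big(\vartheta(\beta g+z)\le c\big)+2\Prob\big(\exists u:\ |\langle g',u\rangle|>N(u)\big),\label{gor1}\\
\Prob\Big(\min_{\|u\|\le\beta}\vartheta(Zu+z)>c\Big)&\le2\Prob\big(\vartheta^{[\beta\|g'\|]}(\beta g+z)\ge c\big).\label{gor2}
\end{align}
\end{lemma}
\begin{proof}
First let $\vartheta$ be polyhedral. Then $\vartheta=\max_{y\in\mathcal Y}\{\langle y,\cdot\rangle-\vartheta^*(y)\}$, where $\mathcal Y$ is a polytope in the ball of radius $L$ and $\vartheta^*$ is convex and continuous on $\mathcal Y$. So both minima have the form $P$.

For \eqref{gor1}, if $|\langle g',\cdot\rangle|\le N$ then $\|y\|\langle g',u\rangle+LN(u)\ge0$, and hence $P'\ge\vartheta(\beta g+z)$. For \eqref{gor2}, take $u=-\beta g'/\|g'\|$. Then $\|y\|\langle g',u\rangle\le-\langle y,e\rangle$ whenever $\|e\|\le\beta\|g'\|$, and hence $P'\le\vartheta^{[\beta\|g'\|]}(\beta g+z)$.

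A general $\vartheta$ is the increasing, locally uniform limit of maxima of finitely many supporting affine functions. Both inequalities pass to this limit.
\end{proof}

\subsection{A family of surrogate penalties}
Fix $0<\theta_0<\theta$. Let $v:[0,\infty)\to[0,1]$ be continuous and nonincreasing, with $v=1$ on $[0,\theta_0]$ and $v=0$ on $[\theta,\infty)$. Put $\varphi(s)=\int_0^sv$. The SCAD surrogate in \cite[Example 2]{LB} has this form, with $\theta_0=2/(\rho(a+1))$ and $\theta=a\theta_0$. Thus a small $\theta$ means a large penalty parameter $\rho$.

From now on $\vartheta:\R^n\to[0,\infty)$ is convex and $L$-Lipschitz, and $\mu,\lambda>0$. Define
\begin{gather*}
f(z)=\vartheta(Az-b)+\frac\mu2\|z\|^2,\qquad \Theta(z)=f(z)+\lambda\sum_{i=1}^m\varphi(\|z_i\|),\\
F_x(z)=f(z)+\lambda\sum_{i=1}^mv(\|x_i\|)\|z_i\|.
\end{gather*}
The DC surrogate problem is to minimize $\Theta$. A point $x$ is \emph{critical} if it minimizes $F_x$. It is \emph{clean} if $\|x_i\|\le\theta_0$ for all $i\notin S$. The \emph{oracle estimator} $x^o$ is the minimizer of $f$ on $\R^S$.

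\section{Proximal MM method for the DC surrogate problem}\label{sec3}
\subsection{The method}
Let $Q_k=\gamma_{1,k}I+\gamma_{2,k}A^\top A$, where $\gamma_{1,k}$ and $\gamma_{2,k}$ are positive, nonrandom and nonincreasing in $k$. Starting from $x^{-1}=x^0=0$, the method computes
\begin{equation}\label{pmm}
x^{k+1}=\mathop{\arg\min}_{z\in\R^p}\Big\{F_{x^k}(z)+\frac12\|z-x^k\|_{Q_k}^2-\langle\delta^k,z\rangle\Big\},\qquad
\|\delta^k\|_{Q_k^{-1}}^2\le\frac12\|x^k-x^{k-1}\|_{Q_k}^2 .
\end{equation}
The point $x^1$ is the $\ell_{2,1}$-regularized starting point of \cite[Algorithm 1]{LB}, computed with the same $\lambda$. The error rule of that algorithm implies the one in \eqref{pmm}. We call the method \emph{exact} if $\delta^k=0$ for all $k$.

\begin{lemma}
For all $k\ge0$ and $z\in\R^p$,
\begin{equation}\label{basic}
F_{x^k}(x^{k+1})\le F_{x^k}(z)+\frac12\|z-x^k\|_{Q_k}^2+\frac12\|\delta^k\|_{Q_k^{-1}}^2 .
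\end{equation}
For the exact method,
\begin{equation}\label{descent}
\Theta(x^k)-\Theta(x^{k+1})\ge F_{x^k}(x^k)-F_{x^k}(x^{k+1})\ge\|x^{k+1}-x^k\|_{Q_k}^2 .
\end{equation}
\end{lemma}
\begin{proof}
The objective in \eqref{pmm} exceeds its minimum at $z$ by at least $\frac12\|z-x^{k+1}\|_{Q_k}^2$. Young's inequality for $\langle\delta^k,x^{k+1}-z\rangle$ gives \eqref{basic}, and the choice $z=x^k$ gives the second inequality in \eqref{descent}. The first follows from the concavity of $\varphi$.
\end{proof}

\subsection{Behavior on the inactive groups}
We treat $x^*$ and $\varpi$ as nonrandom. Noise independent of $A$ is covered by conditioning.

\begin{assumption}\label{ass1}
The rows of $A$ are independent $N(0,\Sigma)$ vectors. The diagonal blocks satisfy $\Sigma_{ii}\preceq I$, we have $\Sigma\succeq\kappa^2I$ with $\kappa\in(0,1]$, and
\[
\zeta:=\max_{i\notin S}\ \sup\big\{\|\Sigma_{iS}\Sigma_{SS}^{-1}u\|:\ \|u_j\|\le1\text{ for all }j\in S\big\}<1 .
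\]
\end{assumption}
For $\Sigma=I$ this holds with $\kappa=1$ and $\zeta=0$. Fix an integer $K\ge1$ and a number $\tau\ge1$, and put
\[
M=\sqrt n+\sqrt d+\tau,\qquad\gamma=\mu+\gamma_{1,0}+mM^2\gamma_{2,0},\qquad\overline\Theta=\vartheta(-\varpi)+LM\sqrt r\|x^*\| .
\]
\begin{assumption}\label{ass2}
$(1-\zeta)\lambda\ge L(\sqrt d+\tau+1)$ and $8\gamma\overline\Theta\le L^2$.
\end{assumption}
Both assumptions are in force from here on. For $w\in[0,1]^S$, write
\[
F^w(z)=f(z)+\lambda\sum_{i\in S}w_i\|z_i\|+\lambda\sum_{i\notin S}\|z_i\| .
\]

\begin{lemma}\label{lem-wit}
Let $\mathcal W\subset[0,1]^S$ be a nonrandom set of at most $K+1$ points. With probability at least $1-4mKe^{-\tau^2/2}$:
\begin{itemize}
\item[(i)] $\mu+\|Q_k\|\le\gamma$ for all $k$, and $\Theta(0)\le\overline\Theta$;
\item[(ii)] the exact method satisfies $x^k\in\R^S$ for all $k\le K$;
\item[(iii)] for all $w\in\mathcal W$ and $z\in\R^p$, $F^w(z)\ge\min F^w+\frac L2\sum_{i\notin S}\|z_i\|$.
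\end{itemize}
\end{lemma}
\begin{proof}
Outside an event of probability $me^{-\tau^2/2}$ we have $\|A_i\|\le M$ for all $i$, which gives (i).

Let $\tilde x^k$ be generated by the exact method with every minimization restricted to $\R^S$. Put $e^k=\mu\tilde x^{k+1}+Q_k(\tilde x^{k+1}-\tilde x^k)$. Inequality \eqref{descent} holds for this sequence too, so $\mu\|\tilde x^{k+1}\|^2+\|\tilde x^{k+1}-\tilde x^k\|_{Q_k}^2\le2\overline\Theta$. By Cauchy--Schwarz, $\|e^k\|\le(2\gamma\overline\Theta)^{1/2}\le L/2$. Optimality provides $y^k\in\partial\vartheta(A\tilde x^{k+1}-b)$ with
\[
-(A_j^\top y^k+e_j^k)\in\lambda v(\|\tilde x_j^k\|)\,\partial\|\cdot\|(\tilde x_j^{k+1}),\qquad j\in S .
\]
In the same way, the minimizer $x^w$ of $F^w$ on $\R^S$ satisfies $\|\mu x^w\|\le L/2$ and has a multiplier $y^w$.

Choose each multiplier to have least norm. Then every $y\in\{y^k:k<K\}\cup\{y^w:w\in\mathcal W\}$ is a function of $A_S$ alone. It satisfies $\|y\|\le L$, and $\|A_j^\top y\|\le\lambda+L/2$ for $j\in S$.

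For $i\notin S$, write $A_i=A_S\Sigma_{SS}^{-1}\Sigma_{Si}+V_i$. The matrix $V_i$ is independent of $A_S$, and its rows are independent centered Gaussian vectors with covariance at most $I$. Condition on $A_S$. Outside an event of probability $m(2K+1)e^{-\tau^2/2}$, we get $\|V_i^\top y\|\le L(\sqrt d+\tau)$ for all these $i$ and $y$. Therefore
\[
\|A_i^\top y\|\le\zeta(\lambda+L/2)+L(\sqrt d+\tau)\le\lambda-L/2,\qquad i\notin S .
\]
In particular $\|A_i^\top y^k+e_i^k\|\le\lambda$. So $\tilde x^{k+1}$ also solves the unrestricted subproblem at $\tilde x^k$, and (ii) follows by induction. Finally, the subgradient inequality gives $F^w(z)\ge F^w(x^w)+\sum_{i\notin S}(\langle A_i^\top y^w,z_i\rangle+\lambda\|z_i\|)$, which proves (iii).
\end{proof}

\section{Statistical error bounds for the proximal MM method}\label{sec4}
\subsection{The case of a general Lipschitz loss}
The next lemma replaces the RE condition. Its main feature is that the component of $h_i$ along $x_i^*$ is not charged at the rate $\lambda$.

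\begin{lemma}\label{lem-key}
Fix $t>0$. With probability at least $1-4me^{-\tau^2/2}$, every $h$ with $\|\Sigma^{1/2}h\|=\kappa t$ satisfies
\begin{equation}\label{sphere}
\vartheta(Ah-\varpi)+\lambda\sum_{i=1}^m\|h_i^\perp\|\ge\E\vartheta(\kappa tg-\varpi)-2L\tau\sqrt r\,t .
\end{equation}
This does not require $\vartheta\ge0$.
\end{lemma}
\begin{proof}
Write $A=Z\Sigma^{1/2}$ and $u=\Sigma^{1/2}h$, and set
\[
N(u)=(\sqrt d+\tau)\sum_{i=1}^m\|h_i^\perp\|+\tau\sum_{i\in S}\|h_i-h_i^\perp\| .
\]
Outside an event of probability $(m+r)e^{-\tau^2/2}$, each group of $\Sigma^{1/2}g'$ has norm at most $\sqrt d+\tau$, and for $i\in S$ its component along $x_i^*$ has length at most $\tau$. Then $|\langle g',u\rangle|\le N(u)$ for all $u$.

Apply \eqref{gor1} with $\beta=\kappa t$, $z=-\varpi$ and $c=\E\vartheta(\kappa tg-\varpi)-L\tau t$. The failure probability is at most $2(m+r+1)e^{-\tau^2/2}\le4me^{-\tau^2/2}$. Since $\|h\|\le t$, we have $LN(u)\le\lambda\sum_i\|h_i^\perp\|+L\tau\sqrt r\,t$, and \eqref{sphere} follows.
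\end{proof}

The loss and the noise enter the first bound through the mean slope
\[
\Phi(t)=\frac{\E\vartheta(\kappa tg-\varpi)-\vartheta(-\varpi)}{t}\quad(t>0),\qquad\Phi(0)=\kappa\,\E\max_{y\in\partial\vartheta(-\varpi)}\langle y,g\rangle .
\]
Suppose that $t\ge0$ satisfies
\begin{equation}\label{q}
q:=\frac{\lambda\sqrt r}{\Phi(t)-2L\tau\sqrt r}\in(0,1).
\end{equation}
Then, with the probability in Lemma \ref{lem-key},
\begin{equation}\label{growth}
\vartheta(Ah-\varpi)-\vartheta(-\varpi)+\lambda\sum_{i=1}^m\|h_i^\perp\|\ge\frac{\lambda\sqrt r}{q}\|h\|\qquad\text{whenever }\|h\|\ge t .
\end{equation}
Indeed, the left side is convex and vanishes at $0$. If $t>0$, then $h$ is a point of the ellipsoid in Lemma \ref{lem-key} multiplied by $\|\Sigma^{1/2}h\|/(\kappa t)\ge\|h\|/t\ge1$, so \eqref{sphere} gives \eqref{growth}. If $t=0$, apply the lemma with zero noise and radius $1$ to the directional derivative $\vartheta'(-\varpi;\cdot)$. This function is convex, $L$-Lipschitz, positively homogeneous, and at most $\vartheta(\cdot-\varpi)-\vartheta(-\varpi)$.

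Define
\[
R_k=\frac{\max\{q^k\|x^*\|,\,t\}}{1-q}+\frac{3\sqrt r\,\theta}{(1-q)^2},\qquad
U(x)=\{i\in S:\|x_i\|<\theta\},\qquad D(x)=\frac1{\sqrt r}\sum_{i\in U(x)}\|x_i^*\| .
\]
The quantity $D(x)$ measures the part of the signal that may still be penalized at $x$.

\begin{lemma}\label{lem-step}
Suppose that \eqref{q} and \eqref{growth} hold and that $\mu\|x^*\|^2\le L\theta_0$. Let $x$ be clean and let $F_x(z)\le F_x(x^*)+L\theta_0/2$. Then either $\|z-x^*\|<t$ or
\begin{equation}\label{step}
(q^{-1}-1)\|z-x^*\|+D(z)\le D(x)+3\sqrt r\,\theta .
\end{equation}
Consequently, if $D(x)\le(1-q)R_k$, then $D(z)\le(1-q)R_{k+1}$ and $\|z-x^*\|\le R_{k+1}$.
\end{lemma}
\begin{proof}
Let $h=z-x^*$. The weights at $x$ are $1$ outside $S$ and $0$ on $S\setminus U(x)$. Hence
\[
\vartheta(Ah-\varpi)-\vartheta(-\varpi)+\lambda\sum_{i\notin S}\|h_i\|\le\lambda\sqrt r\,D(x)+\lambda\theta .
\]
For $i\in U(z)$ we have $\|h_i^\perp\|\le\|z_i\|<\theta$ and $\|x_i^*\|\le\|h_i\|+\theta$. For the other $i\in S$ we use $\|h_i^\perp\|\le\|h_i\|$. Summing gives
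\begin{equation}\label{once}
\sum_{i\in S}\|h_i^\perp\|+\sqrt r\,D(z)\le\sqrt r\,\|h\|+2r\theta .
\end{equation}
If $\|h\|\ge t$, these two inequalities and \eqref{growth} give \eqref{step}.

We also have $D(z)\le\|h\|+\sqrt r\theta$. So in both cases
\[
\max\{D(z),\,(1-q)\|h\|\}\le\max\{t,\,qD(x)\}+3\sqrt r\,\theta .
\]
If $D(x)\le(1-q)R_k$, the right side is at most $(1-q)R_{k+1}$.
\end{proof}

\begin{theorem}\label{thm1}
Let Assumptions \ref{ass1} and \ref{ass2} hold, let $t\ge0$ satisfy \eqref{q}, and let $12\gamma R_0^2\le L\theta_0$. With probability at least $1-8mKe^{-\tau^2/2}$, the following statements hold.
\begin{itemize}
\item[(i)] The exact method satisfies $x^k\in\R^S$ and $\|x^k-x^*\|\le R_k$ for all $k\le K$.
\item[(ii)] If $\min_{i\in S}\|x_i^*\|\ge R_K+\theta$, the exact method converges to $x^o$, and $\|x^o-x^*\|\le t$. In particular the limit is $x^*$ when $t=0$.
\item[(iii)] If $K\ge\lceil8\lambda\sqrt rR_0/(L\theta_0)\rceil^r$, then for any errors $\delta^k$ allowed in \eqref{pmm} and for all $k\ge0$, $x^k$ is clean and $\|x^k-x^*\|\le R_k$.
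\item[(iv)] Every clean critical point $\bar x$ satisfies $\|\bar x-x^*\|\le\max\{t,\,3\sqrt r\theta/(1-q)\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $J=\lceil8\lambda\sqrt rR_0/(L\theta_0)\rceil$. Take $\mathcal W=\{0\}\cup\{1/J,2/J,\ldots,1\}^S$ if $K\ge J^r$, and $\mathcal W=\{0\}$ otherwise. We work on the event where \eqref{growth} and the conclusions of Lemma \ref{lem-wit} hold. Note that $D(x^0)\le\|x^*\|\le(1-q)R_0$.

(i) Lemma \ref{lem-wit}(ii) gives $x^k\in\R^S$. If $\|x^k-x^*\|\le R_0$, then \eqref{basic} gives $F_{x^k}(x^{k+1})\le F_{x^k}(x^*)+\gamma R_0^2/2$. Induction with Lemma \ref{lem-step} yields $D(x^k)\le(1-q)R_k$ and $\|x^k-x^*\|\le R_k$.

(ii) By (i), $U(x^K)$ is empty, so $F_{x^K}=F^0$. By Lemma \ref{lem-wit}(iii), $x^o$ minimizes $F^0$, and every point of
\[
\mathcal D=\{z:F^0(z)\le F^0(x^o)+L\theta_0/2\}
\]
is clean. Lemma \ref{lem-step} with $x=x^K$ shows that each $z\in\mathcal D$ has $\|z-x^*\|\le R_K$. Hence $U(z)$ is empty and $F_z=F^0$.

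Inequality \eqref{basic} with $z=x^o$ puts $x^{K+1}$ in $\mathcal D$, and \eqref{descent} keeps all later iterates there. Thus $Q_k(x^k-x^{k+1})\in\partial F^0(x^{k+1})$ for $k\ge K$. Strong convexity and \eqref{descent} give
\[
\mu\|x^{k+1}-x^o\|\le\sqrt\gamma\,\|x^{k+1}-x^k\|_{Q_k}\to0 .
\]
Suppose that $h=x^o-x^*$ has $\|h\|>t$. Then \eqref{growth} and $f(x^o)\le f(x^*)$ give $\lambda\sqrt r(q^{-1}-1)\|h\|\le\mu\|x^*\|\|h\|$. This is impossible, because $\mu\|x^*\|\le L\theta_0/(12R_0)<L(1-q)$.

(iii) Suppose that $x^k$ is clean, that $D(x^k)\le(1-q)R_k$, and that $x^k$ and $x^{k-1}$ are within $R_0$ of $x^*$. By Lemma \ref{lem-step}, the minimizer $z$ of $F_{x^k}$ is also within $R_0$ of $x^*$. So \eqref{basic} gives
\[
F_{x^k}(x^{k+1})\le\min F_{x^k}+3\gamma R_0^2\le\min F_{x^k}+L\theta_0/4 .
\]
Lemma \ref{lem-step} now gives $D(x^{k+1})\le(1-q)R_{k+1}$ and $\|x^{k+1}-x^*\|\le R_{k+1}$.

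Round the weights $v(\|x_i^k\|)$, $i\in S$, upward by at most $1/J$ to some $w\in\mathcal W$. Since $\|x^{k+1}\|\le2R_0$ and $F_{x^k}\le F^w$,
\[
F^w(x^{k+1})\le F_{x^k}(x^{k+1})+2\lambda\sqrt rR_0/J\le\min F^w+L\theta_0/2 .
\]
By Lemma \ref{lem-wit}(iii), $x^{k+1}$ is clean. This closes the induction.

(iv) Apply \eqref{step} with $x=z=\bar x$.
\end{proof}

\begin{remark}
Take $\Sigma=I$, $\tau^2$ of order $\log(mK)$, and $\lambda=L(\sqrt d+2\tau)$. For comparison, \cite[Theorem 3]{LB} needs $\lambda>4L\|A\|$, which is at least of order $L\sqrt{md}$.

For $\vartheta=\|\cdot\|_1$ we have $L=\sqrt n$. The identity $\E|tG-a|-|a|=2\E(tG-|a|)_+$ gives $\Phi(t)\ge\frac17\#\{j:|\varpi_j|\le t\}$. Suppose the noise is i.i.d.\ with a density bounded below near $0$. Then \eqref{q} holds with high probability for some $t$ of order $\sqrt{r(d+\tau^2)/n}$, provided this number is small. The level $t$ does not depend on the tails of the noise.
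\end{remark}

\subsection{A bound with the exact constant}
Theorem \ref{thm1} compares the iterates with $x^*$, which loses a constant factor under dense noise. We now use a better comparison point. Let $\Sigma=I$ and define
\[
\Gamma(t)=\E\vartheta(tg-\varpi)-L\sqrt{rd}\,t,\qquad\Psi(t)=\E\,\vartheta^{[t\sqrt{rd}]}(tg-\varpi).
\]
The function $\Gamma$ is convex, and $\Gamma\le\Psi$. For $U\subseteq S$, put $j=|U|$, $\alpha=\|x_U^*\|$, and
\begin{align*}
\widetilde F_U(z)&=\vartheta(Az-b)+\lambda\sqrt j\,\|z_U\|+\lambda\sum_{i\notin S}\|z_i\|,\\
\Lambda_U(t,a)&=\sqrt{rd}\,t-\sqrt{(r-j)d}\,\sqrt{t^2-a^2}-\sqrt{jd}\,a\qquad(0\le a\le t).
\end{align*}
The function $\Lambda_U$ is positively homogeneous, and it is nonnegative by Cauchy--Schwarz.

\begin{lemma}\label{lem-comp}
Let $\Sigma=I$ and $t_0>0$. With probability at least $1-8e^{-\tau^2/2}$, for every $U\subseteq S$ there is $x'\in\R^S$ such that $\|x'-x^*\|\le t_0$, $x'_U$ is a multiple of $x_U^*$, and
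\begin{equation}\label{upper}
\widetilde F_U(x')\le\Psi(t_0)+\lambda\sqrt j\,\alpha+L\min_{0\le a\le\min\{\alpha,t_0\}}\Lambda_U(t_0,a)+3L\tau\sqrt r\,t_0 .
\end{equation}
\end{lemma}
\begin{proof}
Fix $U$ and let $a$ attain the minimum. Put $\beta=\sqrt{t_0^2-a^2}$, $T=S\setminus U$ and $l=(r-j)d$. If $U$ is nonempty, set $x'_U=(1-a/\alpha)x_U^*$. The vector $z=A_U(x'_U-x_U^*)-\varpi$ is independent of $A_T$ and has the law of $ag-\varpi$.

Since $\lambda\ge L\sqrt d$, it suffices to find $u=x'_T-x_T^*$ with $\|u\|\le\beta$ and
\[
\vartheta(A_Tu+z)\le c:=\Psi(t_0)+L(\sqrt{rd}\,t_0-\sqrt l\,\beta)+3L\tau\sqrt r\,t_0 .
\]
Let $l>0$. The vector $\beta g+z$ has the law of $t_0g-\varpi$. Outside an event of probability $2e^{-r\tau^2/2}$,
\[
\|g'\|\ge\sqrt l-2\tau\sqrt r\qquad\text{and}\qquad\vartheta^{[t_0\sqrt{rd}]}(\beta g+z)<\Psi(t_0)+L\tau\sqrt r\,t_0 .
\]
These imply $\vartheta^{[\beta\|g'\|]}(\beta g+z)<c$. By \eqref{gor2}, applied conditionally on $z$, a suitable $u$ exists with probability at least $1-4e^{-r\tau^2/2}$.

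If $l=0$, the same follows from concentration, because $\E\vartheta(z)\le\E\vartheta(t_0g-\varpi)\le\Psi(t_0)+L\sqrt{rd}\,t_0$.

A union bound over $U$ gives the failure probability $4(2e^{-\tau^2/2})^r$. This is at most $8e^{-\tau^2/2}$ whenever the claim is not vacuous.
\end{proof}

Let $\hat k$ be the first index at which the exact method satisfies the stopping rule
\[
\Theta(x^{\hat k})-\Theta(x^{\hat k+1})\le\lambda\theta ,
\]
and call $\hat x=x^{\hat k}$ the \emph{output}.

\begin{theorem}\label{thm2}
Let $\Sigma=I$, let Assumption \ref{ass2} hold with $\lambda\le L(\sqrt d+2\tau)$, and let $K\ge\overline\Theta/(\lambda\theta)$. Suppose that $0<t_0<t$, that $3\gamma(\|x^*\|+t)^2\le\lambda\theta$, and that
\begin{equation}\label{gap}
\Gamma(t)-\Psi(t_0)>7L\tau\sqrt r\,t+4\lambda r\theta .
\end{equation}
Then, with probability at least $1-12mKe^{-\tau^2/2}$, we have $\hat k\le K$, $\hat x\in\R^S$ and
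\[
\|\hat x-x^*\|<t .
\]
On the same event, every clean critical point is within distance $t$ of $x^*$.
\end{theorem}
\begin{proof}
Work on the events of Lemmas \ref{lem-wit}, \ref{lem-key} and \ref{lem-comp}. Each step before $\hat k$ lowers $\Theta\ge0$ by more than $\lambda\theta$. Hence $\hat k\le K$ and $\hat x\in\R^S$.

Let $x$ be $\hat x$ or a clean critical point. By \eqref{basic} and \eqref{descent} in the first case, and by definition in the second,
\begin{equation}\label{near}
F_x(x)\le F_x(z)+\frac\gamma2\|z-x\|^2+\lambda\theta\qquad\text{for all }z .
\end{equation}
Suppose that $\|x-x^*\|\ge t$. Let $U=U(x)$ and take $x'$ from Lemma \ref{lem-comp}. Choose $s\in(0,1]$ so that $x''=(1-s)x'+sx$ has $\|x''-x^*\|=t$. Put $h=x''-x^*$ and $a=\min\{\alpha,\|h_U\|\}$.

Since $x'_U$ is a multiple of $x_U^*$, we have $\|h_i^\perp\|\le\theta$ for $i\in U$. Also $\|x''_U\|\ge\alpha-a$ and $\|h_{S\setminus U}\|\le\sqrt{t^2-a^2}$. So \eqref{sphere} and $\lambda\le L(\sqrt d+2\tau)$ give
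\begin{align*}
\widetilde F_U(x'')&\ge\E\vartheta(tg-\varpi)-2L\tau\sqrt r\,t-\lambda r\theta-\lambda\sqrt{r-j}\sqrt{t^2-a^2}+\lambda\sqrt j(\alpha-a)\\
&\ge\Gamma(t)+\lambda\sqrt j\,\alpha+L\Lambda_U(t,a)-4L\tau\sqrt r\,t-\lambda r\theta .
\end{align*}
The number $at_0/t$ is feasible for the minimum in \eqref{upper}, and $\Lambda_U(t_0,at_0/t)=(t_0/t)\Lambda_U(t,a)\le\Lambda_U(t,a)$. Subtracting \eqref{upper} and using \eqref{gap}, we get $\widetilde F_U(x'')-\widetilde F_U(x')>3\lambda r\theta$.

Now let $z=(1-s)x+sx'$. By convexity,
\begin{equation}\label{contra}
\widetilde F_U(x)-\widetilde F_U(z)\ge\widetilde F_U(x'')-\widetilde F_U(x')>3\lambda r\theta .
\end{equation}
Because $x$ is clean and $U=U(x)$,
\[
F_x(z)\le\widetilde F_U(z)+\frac\mu2\|z\|^2,\qquad F_x(x)\ge\widetilde F_U(x)+\frac\mu2\|x\|^2-\lambda r\theta .
\]
Moreover $\|z-x\|=\|x''-x'\|\le2t$ and $\|z\|^2-\|x\|^2\le\|x'\|^2\le(\|x^*\|+t)^2$. Thus \eqref{near} yields
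\[
\widetilde F_U(x)-\widetilde F_U(z)\le\lambda r\theta+\lambda\theta+3\gamma(\|x^*\|+t)^2\le3\lambda r\theta ,
\]
which contradicts \eqref{contra}.
\end{proof}

\subsection{The case where the groups are large}
We now show that both theorems reach the performance of the oracle.

\begin{assumption}\label{ass3}
Along a sequence of problems, $\Sigma=I$, $\vartheta(0)=0$, $d\to\infty$ and $rd/n\to\omega\in(0,1)$. There are numbers $B\ge m+n$ with $\log B=o(d)$ such that $\|x^*\|+\|\varpi\|\le B$, with probability tending to one if $\varpi$ is random. The method is exact, $\theta/\theta_0$ is fixed, and
\[
\tau^2=14\log B,\qquad\lambda=L(\sqrt d+2\tau),\qquad\theta=B^{-2},\qquad\gamma\le LB^{-5}.
\]
\end{assumption}
Given the loss, these parameters use neither $S$ nor $r$. Take $K=\lceil B^5\rceil$. Then $mKe^{-\tau^2/2}\to0$, $\tau=o(\sqrt d)$, $\sqrt r\theta\le B^{-3/2}$, and eventually $\overline\Theta\le2LB^2$. So Assumption \ref{ass2} holds eventually. So do the conditions on $\gamma$ in both theorems and the condition on $K$ in Theorem \ref{thm2}, provided $t$ is fixed and, in Theorem \ref{thm1}, $q$ stays away from $1$.

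Let $\chi:\R\to[0,\infty)$ be convex and $1$-Lipschitz with $\chi(0)=0$. For $\ell\in(0,1]$, consider the loss
\begin{equation}\label{loss}
\vartheta(z)=\min_{e\in\R^n}\Big\{\sum_{j=1}^n\chi(z_j-e_j)+\ell\sqrt n\,\|e\|\Big\}=\inf_{s\ge0}\Big\{\sum_{j=1}^ne_s\chi(z_j)+\frac{sn\ell^2}2\Big\}.
\end{equation}
It is convex and Lipschitz with $L=\ell\sqrt n$. For $\chi=|\cdot|$ it is Huber's criterion with concomitant scale \cite{Huber}, and $\ell=1$ then gives the $\ell_1$ loss. The Donoho--Tanner function is
\[
\psi(\eta)=\min_{c>0}\big\{\eta(1+c^2)+(1-\eta)\E(|G|-c)_+^2\big\},\qquad0<\eta<1 .
\]

\begin{corollary}\label{cor1}
Let Assumption \ref{ass3} hold. Suppose that $\min_{i\in S}\|x_i^*\|\ge1/B$ and that $\varpi$ has at most $\eta n$ nonzero entries, where $\eta\in(0,1)$. Then $x^k\to x^*$ with probability tending to one in each of the following cases.
\begin{itemize}
\item[(i)] $\vartheta=\|\cdot\|_1$ and $\omega<\frac2\pi(1-\eta)^2$.
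\item[(ii)] $\omega<1-\psi(\eta)$, and $\vartheta$ is \eqref{loss} with $\chi=|\cdot|$ and $\ell^2=\eta+(1-\eta)\E\min\{G^2/c^2,1\}$, where $c$ attains $\psi(\eta)$.
\end{itemize}
\end{corollary}
\begin{proof}
It suffices to show that $\liminf\Phi(0)/(L\sqrt n)>\sqrt\omega$. Then \eqref{q} holds with $t=0$ and $\limsup q<1$, so $R_K+\theta=o(1/B)$ and Theorem \ref{thm1}(ii) applies.

In case (i), $L=\sqrt n$ and $\Phi(0)\ge\sqrt{2/\pi}\,(1-\eta)n$.

In case (ii), $\vartheta$ is the support function of $\mathcal Y=\{y:\|y\|_\infty\le1,\ \|y\|\le L\}$. Let $\Pi$ be the projection onto $[-1,1]$, and let $O$ be a set of $\lfloor\eta n\rfloor$ indices containing the support of $\varpi$. Put $y_j=-\operatorname{sign}(\varpi_j)$ for $j\in O$. Let $y_{O^c}$ be the projection of $(\Pi(g_j/c))_{j\notin O}$ onto the ball of squared radius $(1-\eta)n\,\E\Pi(G/c)^2$.

Then $y\in\mathcal Y$ and $\langle y,-\varpi\rangle=\|\varpi\|_1\ge\vartheta(-\varpi)$, so $y\in\partial\vartheta(-\varpi)$. The indices in $O$ contribute mean zero to $\langle y,g\rangle$, and the other terms are nonnegative. By the law of large numbers and Fatou's lemma,
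\[
\liminf\Phi(0)/n\ge a:=(1-\eta)\E[G\,\Pi(G/c)] .
\]
Finally, $|G-c\Pi(G/c)|=(|G|-c)_+$ gives
\[
a^2/\ell^2\ge2ca-c^2\ell^2=1-\eta(1+c^2)-(1-\eta)\E(|G|-c)_+^2=1-\psi(\eta)>\omega .\qedhere
\]
\end{proof}

\begin{remark}\label{rem-dt}
LAD regression on the known support recovers $x^*$ exactly when $\varpi$ is the unique point of least $\ell_1$ norm in $\varpi+\operatorname{range}(A_S)$. This is basis pursuit with $n-rd$ Gaussian measurements. With $\lfloor\eta n\rfloor$ outliers, it fails with probability tending to one if $1-\omega<\psi(\eta)$ \cite{DT,ALMT}. So case (ii) reaches the oracle threshold.

Case (i) already exceeds the convex threshold $\frac12(1-\psi(\eta))$ for every $\eta$. Indeed, $1-\psi(\eta)\le a^2/\ell^2\le(1-\eta)^2$ by Cauchy--Schwarz, and $2/\pi>1/2$.
\end{remark}

\begin{corollary}\label{cor2}
Let Assumption \ref{ass3} hold, and consider either of the following cases.
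\begin{itemize}
\item[(i)] $\vartheta=\sqrt n\|\cdot\|$, $\|\varpi\|/\sqrt n\to\sigma>0$, and $t_0=\sigma\sqrt{\omega/(1-\omega)}$.
\item[(ii)] $\vartheta$ is \eqref{loss}, and the entries of $\varpi$ are independent copies of a nonconstant random variable $W$. The numbers $t_0,c>0$ are such that $Y=(e_c\chi)'(t_0G-W)$, with $G$ independent of $W$, satisfies
\begin{equation}\label{system}
\E Y^2=\ell^2,\qquad\E[GY]=\sqrt\omega\,\ell,\qquad c\ell\ge\sqrt\omega\,t_0 .
\end{equation}
\end{itemize}
Then $\hat x\in\R^S$ with probability tending to one, and
\[
\|\hat x-x^*\|\le t_0+o_{\Prob}(1),\qquad\|x^o-x^*\|\ge t_0-o_{\Prob}(1).
\]
\end{corollary}
\begin{proof}
\emph{Step 1.} We claim that for each $t>0$ with $t\ne t_0$ there is $\varepsilon>0$ such that, with probability tending to one,
\begin{equation}\label{strict}
\Gamma(t)-\Psi(t_0)\ge\varepsilon n .
\end{equation}
In case (i), $\Gamma(t)/n\to\sqrt{t^2+\sigma^2}-\sqrt\omega\,t$. This limit is positive and uniquely minimized at $t_0$. Also $\Psi(t_0)=\sqrt n\,\E(\|t_0g-\varpi\|-t_0\sqrt{rd})_+$, so $\Psi(t_0)/n$ tends to the minimum value. This proves \eqref{strict}.

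In case (ii), put $z^0=t_0g-\varpi$, $z=tg-\varpi$, $y_j=(e_c\chi)'(z_j^0)$ and $\bar z=z^0-cy$. Then $y_j\in\partial\chi(\bar z_j)$. By \eqref{system} and the law of large numbers,
\begin{align*}
\vartheta^{[t_0\sqrt{rd}]}(z^0)&\le\sum_j\chi(\bar z_j)+L\big(c\|y\|-t_0\sqrt{rd}\big)_+=\sum_j\chi(\bar z_j)+n(c\ell^2-\sqrt\omega\,\ell t_0)+o_{\Prob}(n),\\
\langle y,z-\bar z\rangle-L\sqrt{rd}\,t&=n(c\ell^2-\sqrt\omega\,\ell t_0)+o_{\Prob}(n).
\end{align*}
Define $H_j(s)=e_s\chi(z_j)+sy_j^2/2-\chi(\bar z_j)-y_j(z_j-\bar z_j)$. Given $\varpi$, the variables $\vartheta(z)$ and $\vartheta^{[t_0\sqrt{rd}]}(z^0)$ are within $O_{\Prob}(\sqrt n)$ of their means. So \eqref{loss} gives
\[
\frac{\Gamma(t)-\Psi(t_0)}n\ge\inf_{s\ge0}\Big\{\frac1n\sum_jH_j(s)+\frac s2\Big(\ell^2-\frac{\|y\|^2}n\Big)\Big\}-o_{\Prob}(1).
\]
With $u=(e_s\chi)'(z_j)$ for $s>0$, and any $u$ for $s=0$, we have
\[
H_j(s)=\big[\chi(z_j-su)-\chi(\bar z_j)-y_j(z_j-su-\bar z_j)\big]+s(u-y_j)^2/2 .
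\]
Hence $H_j(s)\ge0$, and equality forces $y_j\in\partial\chi(z_j-sy_j)$. Also $H_j(s)\le2|z_j-\bar z_j|+s/2$, which is integrable.

The function in braces is convex and $1$-Lipschitz in $s$, and it converges pointwise in probability to $H(s)=\E H_1(s)$. The slope of $H$ tends to $\ell^2/2>0$ as $s\to\infty$, because $|u|\le1$ and $su^2/2\le\chi(z_j)$. So the infimum converges in probability to $\min_{s\ge0}H(s)$. It remains to show that $H$ has no zero.

Suppose that $H(s)=0$. Then $Y\in\partial\chi(tG-W-sY)$ almost surely. For an independent copy $(G',W',Y')$, monotonicity of $\partial\chi$ shows that, almost surely,
\begin{equation}\label{mono}
Y>Y'\quad\Longrightarrow\quad tG-W\ge tG'-W' .
\end{equation}
Since $\E[GY]>0$, the nondecreasing function $(e_c\chi)'$ is not constant. So there is a point $z_*$ such that all its values to the right of $z_*$ exceed all its values to the left. Choose $w,w'$ in the support of $W$ with $(t/t_0-1)(w-w')<0$.

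With positive probability, $(W,W')$ is as close as we like to $(w,w')$, while $t_0G-W$ is just above $z_*$ and $t_0G'-W'$ is just below it. Then $Y>Y'$, but $(tG-W)-(tG'-W')$ is close to $(t/t_0-1)(w-w')<0$. This contradicts \eqref{mono} and proves \eqref{strict}.

\emph{Step 2.} Let $t>t_0$. The right side of \eqref{gap} is $o(n)$. So Theorem \ref{thm2}, applied conditionally on $\varpi$, gives $\hat x\in\R^S$ and $\|\hat x-x^*\|<t$ with probability tending to one.

\emph{Step 3.} Let $0<t<t_0$. Since $\Gamma$ is convex and $\Gamma(t_0)\le\Psi(t_0)$, \eqref{strict} gives $\Gamma\ge\Psi(t_0)+\varepsilon n$ on $[0,t]$. Apply \eqref{sphere} at the radii of a fixed finite grid in $(0,t]$. On the corresponding spheres of $\R^S$ we get $\vartheta(Ah-\varpi)\ge\Psi(t_0)+\varepsilon n-o(n)$.

With probability tending to one, this function of $h$ has Lipschitz constant at most $L\|A_S\|\le3n$ on $\R^S$. So for a fine enough grid, $f(x^*+h)\ge\Psi(t_0)+\varepsilon n/2$ for all $h\in\R^S$ with $\|h\|\le t$. Lemma \ref{lem-comp} with $U=\emptyset$ gives $f(x^o)\le\Psi(t_0)+o(n)$. Hence $\|x^o-x^*\|>t$ with probability tending to one.
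\end{proof}

\begin{remark}
In case (i) with Gaussian noise, $t_0^2$ is the limit of $\sigma^2rd/(n-rd-1)$, the minimax risk when $S$ is known \cite{Mourtada}.

In case (ii), equality in the last condition of \eqref{system} gives the equations of \cite{EK,DM,TAH} for the limiting error of the M-estimator with loss $\sum_j\chi(z_j)$ on $rd$ known variables. Whenever those equations have a solution, the corresponding $\ell$ makes PMM at least that accurate without knowledge of $S$. This value of $\ell$ depends on $\omega$ and on the noise law.
\end{remark}

\begin{remark}\label{rem-re}
Let $2\le r\le m/2$ and $n<2rd$, and let $A$ be any matrix. Then $A$ has a nonzero null vector $h$ supported on $S$ and $r$ further groups. Let $S'$ consist of $S$ and the $\lfloor r/2\rfloor$ largest of these further groups. We have $|S'|\le1.5r$ and $\sum_{i\notin S'}\|h_i\|\le2\sum_{i\in S'}\|h_i\|$. So $h$ lies in the cone of \cite[Assumption 1]{LB}, and that RE condition fails. Corollary \ref{cor2}(i) covers every $\omega\in(1/2,1)$, and so does Corollary \ref{cor1}(ii) when $\eta$ is small enough.
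\end{remark}

\section{Conclusions and Prospects}\label{sec5}
For Gaussian designs, the statistical error of the proximal MM method can be bounded without an RE condition and without assumptions on its iterates. With large groups and a suitable loss, the method matches the known-support estimator both in its exact recovery threshold under outliers and in its error constant under dense noise.

Three questions remain open. Outside the situations of Theorem \ref{thm1}(ii) and (iii), we control the first $K$ exact iterates and the output, but not the infinite sequence. For the plain $\ell_1$ loss, we do not know the exact threshold. Finally, the exact constants are proved only for isotropic Gaussian designs.

\end{document}
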